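# On the Convergence of Networked Local Descent: Gradient Diversity Sets the Scale at Which the Network Must Mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked federated learning, each device takes several gradient steps on its own data and then averages its model with its neighbors. Under bounded gradient diversity, existing guarantees pay for the network through its spectral gap. We show that for convex objectives this is in general the wrong quantity, and we identify the right one. If the diversity is at most $\lambda$, the network only has to mix groups holding a fraction $1-1/\lambda$ of the devices. The time $\tau$ that this takes is the value of a semidefinite program, and it measures small-set expansion up to a logarithm. Under the Polyak–Łojasiewicz (PL) condition with an affine solution set, local gradient descent with $E$ local steps and condition number $\kappa$ needs $O((1+\kappa/E+\lambda\tau)\log(1/\epsilon))$ rounds. For $\lambda\le2$, we convert the dual of the program into a hard instance on *every* network. This determines, up to constants, how many local steps can be taken without losing the centralized rate. We also treat stochastic gradients and accelerated gossip. Finally, we prove that for nonconvex PL objectives the spectral gap is unavoidable for every $\lambda>1$.

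## 1 Introduction

Consider $p\ge2$ devices that jointly solve

$$\min_{w\in\mathbb R^d} f(w)\triangleq\sum_{j=1}^p q_jf_j(w),\qquad q_j>0,\quad \sum_jq_j=1,$$

where $f_j$ is known only to device $j$. Building on [2], Haddadpour and Mahdavi [1] measured heterogeneity by the *weighted gradient diversity*. It is bounded by $\lambda$ if

$$\sum_jq_j\|\nabla f_j(w)\|^2\le\lambda\|\nabla f(w)\|^2\qquad\text{for all }w.\tag{1}$$

They asked how the learning rate $\eta$ and the number $E$ of local updates should depend on $\lambda$. On a network with spectral gap $1-\zeta$, their analysis of $L$-smooth objectives requires roughly $\eta LE\lesssim(1-\zeta)/\sqrt\lambda$.

This condition treats heterogeneity and topology as separate costs, although they must interact. If $\lambda=1$, all gradients agree and the network is irrelevant. Yet on a ring the condition still costs a factor $p^2$.

Small diversity does not make communication unnecessary. Let $f_j(w)=\frac12\sum_{a\in A_j}(w[a]-w^*[a])^2$, and suppose that each feature $a$ is missing from at most $K\le p/2$ of the sets $A_j$. With equal weights, (1) holds with $\lambda=p/(p-K)$, and it is possible that no device can find $w^*$ alone. One expects a ring to need about $K^2$ rounds here, whatever its length.

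For general objectives this intuition meets an obstacle. Condition (1) compares gradients *at a common point*, whereas a network that has not mixed holds many different models. Every device could sit at a point where it is one of the few outliers. We determine how much damage this can do on any given network.

| Result | Communication rounds | Setting |
|---|---|---|
| [1] | $\frac{\sqrt\lambda L}{(1-\zeta)\epsilon}$ | nonconvex, squared gradient norm |
| [3] | $\frac{L}{(1-\zeta)\epsilon}$ | convex, common minimizer |
| [3] | $\frac{\kappa}{1-\zeta}\log\frac1\epsilon$ | strongly convex, common minimizer |
| [4] | $\sqrt{\frac{\kappa}{1-\zeta}}\log\frac1\epsilon$ | strongly convex, optimal without (1) |
| **Theorem 4.1(a)** | $(\frac\kappa E+\lambda\bar\tau)\log\frac1\epsilon$ | convex, PL, affine solution set |
| **Theorem 4.1(b)** | $\frac{\lambda L\bar\tau}{\epsilon}$ | convex |
| **Corollary 4.2** | $\lambda\sqrt{\bar\tau}\log\frac1\epsilon$ | as in 4.1(a), accelerated gossip |
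| **Theorem 4.7** | $\Omega\big(\frac{\log(1/\epsilon)}{\log(1/\zeta)}\big)$ | nonconvex PL, any $\lambda>1$ |

*Table 1. Rates with exact gradients, omitting constants and initial errors. The quantity $\bar\tau\le2/(1-\zeta)$ is defined in Section 3.2. On a ring with $\lambda=1+K/p$ and $1\le K\le p$, we have $\bar\tau\asymp K^2$, whereas $1/(1-\zeta)\asymp p^2$.*

### 1.1 Contributions

- We define the relaxation time $\tau(m)$ of a network at scale $m\in(0,1]$. The inverse spectral gap is $\tau(1)$. We prove that $\tau(m)$ controls local descent for every $m>1-1/\lambda$, with a learning rate that depends on neither $E$ nor the network.
- For every network, every $\lambda\le2$ and every $m<1-1/\lambda$, we prove a corresponding lower bound for the method in terms of $\tau(m)$. Thus the critical scale is exactly $1-1/\lambda$. On rings and tori the bounds match up to constants, also for large $\lambda$.
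- We obtain linear speedup with stochastic gradients. With accelerated gossip, the number of exchanges can be far below the diameter of the network.
- We show that convexity is essential. In the nonconvex PL class of [1], arbitrarily small heterogeneity makes the linear rate depend on the spectral gap.

**Organization.** Section 2 reviews related work. Section 3 presents the method, the network parameter and an informal version of the main result. Section 4 contains the formal statements, which are proved in the appendices.

**Notation.** A *configuration* $\mathbf x=(x_1,\dots,x_p)$ assigns a vector or a scalar to each device. Matrices act by $(M\mathbf x)_i=\sum_jM_{ij}x_j$. Norms of configurations and the order $\preceq$ on $p\times p$ matrices refer to $\langle\mathbf x,\mathbf y\rangle_q=\sum_jq_j\langle x_j,y_j\rangle$. The *mass* of a set $S$ of devices is $q(S)=\sum_{j\in S}q_j$. A stochastic matrix $M$ is *reversible* if $q_iM_{ij}=q_jM_{ji}$, and its Dirichlet form is

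$$\mathcal E_M(\mathbf x)=\langle\mathbf x,(I-M)\mathbf x\rangle_q=\tfrac12\sum_{i,j}q_iM_{ij}\|x_i-x_j\|^2.$$

Throughout, $\theta=1-1/\lambda$, $\gamma=\eta E$ and $\kappa=L/\mu$.

## 2 Additional Related Research

**Local updates under heterogeneity.** Karimireddy et al. [5] analyze federated averaging under a relaxation of (1), and Koloskova et al. [3] give a unified analysis on networks. Both use learning rates that shrink with $E$. Patel et al. [6] show that a common minimizer alone does not make local steps useful. Benefits are known under Hessian similarity, with a server [7] and on networks [8], where the bounds involve the spectral gap. We assume no Hessian similarity. Averages of Moreau envelopes, which underlie Lemma A.3, are used for federated proximal methods in [9].

**Beyond the spectral gap.** Neglia et al. [10] and Le Bars et al. [11] refine the analysis according to how the data are laid out on the graph. Takezawa et al. [12] give bounds involving the whole spectrum. The closest work in spirit is that of Vogels et al. [13], who obtain gap-free rates through an effective number of neighbors. Their linear rates draw on strong convexity of the individual objectives. In our setting a device may have no curvature at all, so the network has to supply it, and the placement of the data is adversarial.

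**Small-set expansion.** Our parameter is defined by a comparison of Dirichlet forms [14]. It is related to the spectral profile [15] and to weak conductance for partial information spreading [16]. Its dual resembles spreading metrics [17] and the relaxation of Raghavendra, Steurer and Tetali [18]. Proposition 3.1(c) is an analogue of their rounding theorem. The greedy clustering in Lemma C.1 follows Mettu and Plaxton [19]. To our knowledge, these quantities have not previously been linked to gradient diversity or to the rate of local descent.

## 3 Networked Local Federated Optimization

### 3.1 Algorithm and assumptions

We study the networked method of [1], with the weights $q$ built into the mixing matrix $W$.

> **Algorithm 1: NFGD.** Start from a configuration $\mathbf w^0$. For $r=0,1,\dots$:
> 1. Each device $j$ starts at $w_j^r$, takes $E$ steps $w\leftarrow w-\eta\nabla f_j(w)$, and calls the result $x_j^r$.
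> 2. The devices gossip once: $\mathbf w^{r+1}=W\mathbf x^r$.
>
> **NFSGD** is the same method with stochastic gradients.

**Assumption 1 (Network).** $W$ is stochastic and reversible, with eigenvalues $1=\omega_1\ge\omega_2\ge\dots\ge\omega_p\ge0$. We write $\zeta=\omega_2$.

For equal weights, $W$ is symmetric and doubly stochastic. Passing to $(I+W)/2$ always makes the eigenvalues nonnegative. Connectivity is not required.

**Assumption 2 (Objectives).** Each $f_j$ is convex and $L$-smooth, the set $\mathcal W^*$ of minimizers of $f$ is nonempty, and (1) holds with $\lambda>1$.

**Assumption 3 (PL).** We have $\frac12\|\nabla f(w)\|^2\ge\mu(f(w)-f^*)$ for all $w$, and $\mathcal W^*$ is an affine subspace, for example a single point.

**Remark 1.** For convex PL functions of class $C^2$, the set $\mathcal W^*$ is automatically affine (compare [20]). Indeed, PL implies the quadratic growth bound $f(w)-f^*\ge\frac\mu2\operatorname{dist}(w,\mathcal W^*)^2$ [21]. Hence the tangent cone of $\mathcal W^*$ at each of its points is the kernel of the Hessian. The closed convex set $\mathcal W^*$ therefore has no relative boundary.

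We measure the error of the local models themselves:

$$D_r=\sum_jq_j\operatorname{dist}(w_j^r,\mathcal W^*)^2.$$

### 3.2 Relaxation time at a given scale

**Definition 1.** For $m\in(0,1]$, let $\mathcal K_m$ be the set of reversible stochastic matrices $\Pi$ with $\Pi_{ij}\le q_j/m$ for all $i,j$. The *relaxation time at scale $m$* is

$$\tau(m)=\min\{t\ge0:\ I-\Pi\preceq t(I-W)\text{ for some }\Pi\in\mathcal K_m\},$$

with $\min\emptyset=\infty$. We put $\bar\tau=1+\tau(\min\{1,2\theta\})$.

With equal weights, $\Pi$ is a virtual network in which every device averages over at least $mp$ devices. So $\tau(m)$ is the cost of simulating the cheapest such network. The constraints are linear or semidefinite in $(t,\Pi)$, which makes $\tau(m)$ the value of a semidefinite program.

For comparison, small-set expansion is measured by the *spectral profile*

$$\nu(m)=\min\big\{\mathcal E_W(\mathbf u)/\|\mathbf u\|_q^2:\ 0\ne\mathbf u\in\mathbb R^p,\ q(\operatorname{supp}\mathbf u)\le m\big\}.$$

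**Proposition 3.1.**

(a) The function $\tau$ is nondecreasing, and $\tau(1)=1/(1-\zeta)$.

(b) For the lazy simple walk on a torus $\mathbb Z_n^k$ of fixed dimension $k$, we have $\tau(m)\asymp1/\nu(m/2)\asymp(mp)^{2/k}$ whenever $mp\ge2$.

(c) On every network, $\tau(m)\ge\frac1{2\nu(m/2)}$. If $m<1/16$, then also $\tau(m)\le\frac{800\ln(1/m)}{\nu(16m)}$.

(d) For the lazy simple walk on $\{\pm1\}^n$ and $m\ge e^{-n/8}$, we have $n/2\le\tau(m)\le n$ and $\nu(m)\ge\frac{\ln(1/m)}{2n}$. So the logarithm in (c) is necessary.

### 3.3 Main result

**Theorem 3.2 (informal).** Let $\lambda\le2$. On every network, NFGD matches the iteration complexity of centralized gradient descent on all instances satisfying Assumptions 2 and 3 if and only if

$$E\lesssim\frac{\kappa}{1+\tau(\theta)}.$$

The two directions evaluate $\tau$ slightly above and slightly below $\theta$.

**Remark 2.** One might guess that the worst instance simply gives no data to a poorly expanding set of mass $\theta$. This would put $1/\nu(\theta)$ in place of $\tau(\theta)$. By Proposition 3.1, the guess is correct on tori and wrong by a factor of order $\log p$ on hypercubes. In our hard instances, each device is uninformative in its own cone of directions.

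**Comparison to past work.** Under Assumptions 2 and 3,

$$\sum_jq_j\|\nabla f_j\|^2\le2L(f-f^*)\le\kappa\|\nabla f\|^2,$$

so one may take $\lambda\le\kappa$. Our factor $\kappa/E+\lambda\bar\tau$ is therefore never worse, up to constants, than the factor $\kappa/(1-\zeta)$ of [3]. It improves on it in two ways: conditioning and topology add instead of multiplying, and topology enters only at scale $\theta$. On the ring of Table 1, $\kappa p^2$ becomes $\kappa/E+K^2$. With acceleration, the factor $\sqrt\kappa\,p$ of [4] becomes $K$.

## 4 Convergence Analysis

The proofs in [1] apply (1) to gradients evaluated at different local models, a step that (1) does not itself justify. We replace it by an inequality for function values, which uses (1) only at a single proximal point. This inequality survives restriction to any group of mass above $\theta$. Applying it to the rows of a virtual network $\Pi$ removes the need for global consensus.

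### 4.1 Convergence of NFGD

**Theorem 4.1.** Let Assumptions 1 and 2 hold. Let $\eta\le1/L$, $E\ge1$ and $\theta<m\le1$, with $\tau(m)<\infty$. The initial configuration is arbitrary.

(a) Under Assumption 3,

$$D_R\le\Big(1+\frac1N\Big)^{-R}D_0,\qquad N\triangleq\frac{2m}{m-\theta}\Big(\frac1{\lambda\gamma\mu}+\tau(m)\Big).$$

(b) Without Assumption 3, for every $w^*\in\mathcal W^*$,

$$\frac1R\sum_{r=1}^R\sum_jq_j\big(f(w_j^r)-f^*\big)\le\frac m{m-\theta}\Big(\frac1{\lambda\gamma}+L\tau(m)\Big)\frac{\sum_jq_j\|w_j^0-w^*\|^2}R.$$

The choice $\eta=1/L$ and $m=\min\{1,2\theta\}$ gives $N\le4\kappa/E+4\lambda\bar\tau$.

As in [4], gossip can be accelerated with the Chebyshev polynomials $T_l$.

**Corollary 4.2.** Let $b\ge\max\{1,\sqrt{\tau(m)}\}$ be an integer and let $P=\frac1{2b+1}(1+2\sum_{l=1}^bT_l)$. If the gossip step uses $P(W)$, which costs $b$ exchanges, then Theorem 4.1 holds with $24$ in place of $\tau(m)$. In particular, under Assumption 3, with $\eta=1/L$ and $E=\lceil\kappa\rceil$, the error shrinks by a factor $\epsilon$ within $O(\lambda\sqrt{\bar\tau}\log(1/\epsilon))$ exchanges.

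**Remark 3.** On a $k$-dimensional torus with $\lambda\le2$ and $\theta p\ge1$, this is $O((\theta p)^{1/k}\log(1/\epsilon))$. For $\epsilon<1/p$, no decentralized algorithm can save more than the logarithm. To see this, put $f_j=0$ on a box of side $\lfloor(\theta p)^{1/k}\rfloor$, and give all other devices $\mu(w-s)^2$ for an unknown $s\in\{\pm1\}$. The central device cannot learn $s$ before a message reaches it from outside the box.

### 4.2 Convergence of NFSGD

**Theorem 4.3.** In the setting of Theorem 4.1(a), let $\zeta<1$ and $\eta\le1/(2L)$. Suppose that, given the past, the gradient errors at each iteration are independent across devices, have mean zero, and have second moment at most $\sigma^2$. Put $H=q_{\max}\sum_{i\ge2}(1-\omega_i^2)^{-1}$. Then

$$\mathbb ED_R\le2\Big(1+\frac1{2N}\Big)^{-R}D_0+4N\eta\gamma\sigma^2\,(q_{\max}+6\gamma LH).$$

Take equal weights and $T=RE\gtrsim(\kappa+\lambda E\bar\tau)\log(pT)$. A learning rate $\eta\asymp\log(pT)/(\mu T)$ then gives

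$$\mathbb ED_R=\tilde O\Big(\frac{\sigma^2}{\mu^2pT}+\frac{\kappa EH\sigma^2}{\mu^2T^2}+\frac{D_0}{p^2T^2}\Big),$$

which is a linear speedup. The noise enters through an average over the spectrum, in line with [12, 13].

### 4.3 Lower bounds on every network

Fix $W,q,L,\mu,\lambda,E$ and $\eta\le1/L$. Let $R^*$ be the least $R$ such that NFGD achieves $D_R\le D_0/8$ on every instance satisfying Assumptions 2 and 3, in any dimension and from every initial configuration. Theorem 4.1 gives $R^*\le\lceil(1+N)\ln8\rceil$. The instance $f_j=\frac\mu2w^2$ gives $R^*\ge\max\{1,\frac1{3\gamma\mu}\}$.

**Theorem 4.4.** Let Assumption 1 hold and let $\kappa\ge32$.

(a) If $\lambda\le2$, then for every $m\in(0,\theta)$,

$$R^*\ge\frac{\tau(m)}{1000\,\ln\!\big(\frac{\theta}{\theta-m}\,(2+\gamma\mu\tau(m))\big)}.$$

If $\tau(m)=\infty$, then $R^*=\infty$.

(b) If $\lambda\le2$ and $\theta\ge q_{\min}$, there is a one-dimensional least-squares instance with a common initial model such that $D_R\ge q_{\min}(1-\nu(\theta))^{2R}D_0>0$ for all $R$. Consequently $R^*\ge\frac1{3\nu(\theta)}$.

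(c) If $2\le\lambda\le\kappa$, the weights are equal, and $W$ is connected and vertex-transitive, then $R^*\ge\frac{\lambda}{4(1-\zeta)}$.

The next statement is the formal version of Theorem 3.2.

**Corollary 4.5.** Let $\lambda\le2$ and $\kappa\ge32$. If $\eta=1/L$ and $E\le\kappa/(1+\tau(2\theta))$, then $ER^*=O(\kappa)$. Conversely, if $ER^*\le A\kappa$ for some $\eta\le1/L$ and $A\ge2$, then

$$E=O(A\log A)\cdot\frac{\kappa}{1+\tau(\theta/2)}.$$

*Proof.* The first claim is Theorem 4.1(a) with $m=2\theta$. For the second, put $s=E\tau(\theta/2)/\kappa\ge\gamma\mu\tau(\theta/2)$. Theorem 4.4(a) gives $s\le1000A\ln(4+2s)$, so $s=O(A\log A)$. Also $E\le A\kappa$, since $R^*\ge1$. ∎

For any fixed $\delta\in(0,1)$, the scales $2\theta$ and $\theta/2$ can be replaced by $(1\pm\delta)\theta$, which changes only the constants. Combining Theorem 4.1(a), Theorem 4.4(b,c) and Proposition 3.1(b) gives the full rate on tori.

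**Corollary 4.6.** On a torus of fixed dimension $k$, if $\kappa\ge\max\{32,\lambda\}$ and $\theta p\ge1$, then

$$R^*\asymp\frac1{\eta E\mu}+\lambda(\theta p)^{2/k}.$$

### 4.4 Nonconvex objectives

**Theorem 4.7.** There is an absolute constant $L_0$ with the following property. Let $W$ satisfy Assumption 1 with $0<\zeta<1$, and let $\lambda>1$. There are $L_0$-smooth functions $f_j\in C^\infty(\mathbb R^3)$ satisfying (1), whose average is PL with $\mu=1/4$, such that for every $\eta\le1/L_0$ and every $E$, some common initial model gives

$$\limsup_{R\to\infty}\Big(\sum_jq_j\big(f(w_j^R)-f^*\big)\Big)^{1/R}\ge\zeta^4.$$

By Remark 1, convexity is the only hypothesis separating this example from Theorem 4.1(a).

## 5 Conclusion and Future Directions

For convex objectives, gradient diversity fixes the fraction $1-1/\lambda$ of the devices over which a network must mix. When $\lambda\le2$, one semidefinite program determines how many local steps a given network can support. For nonconvex PL objectives, any heterogeneity brings back the spectral gap.

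Three questions remain open.

1. For large $\lambda$, we proved that the factor $\lambda$ is necessary only on vertex-transitive networks.
2. Theorem 4.4(a) uses unequal initial models. From a common initial model, Theorem 4.4(b) and Proposition 3.1(c) match the upper bound only up to a factor $\log(1/\theta)$ and a constant factor in the scale.
3. We do not know whether the linear rate extends to convex PL functions whose solution set is not affine.

# Appendix

Under Assumption 2, condition (1) shows that every minimizer of $f$ minimizes every $f_j$. We normalize $\min f_j=0$, translate so that $w^*=0$, and write $F(\mathbf x)=\sum_jq_jf_j(x_j)$.

Under Assumption 3 we may suppose that $\mathcal W^*=\{0\}$. Indeed, for $u\in\mathcal W^*$ and every real $s$, convexity gives $0\ge f_j(w)+\langle\nabla f_j(w),su-w\rangle$. So all gradients are orthogonal to $\mathcal W^*$, and we can project the algorithm onto its orthogonal complement. Then $D_r=\|\mathbf w^r\|_q^2$ and $f(w)\ge\frac\mu2\|w\|^2$.

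We use two standard facts about a convex $L$-smooth function $\phi\ge0$. First, $\sqrt\phi$ is $\sqrt{L/2}$-Lipschitz. Second, if $w^+=w-\eta\nabla\phi(w)$ with $\eta\le1/L$, then $\phi(w^+)\le\phi(w)$ and

$$\|w^+-z\|^2\le\|w-z\|^2-2\eta\big(\phi(w^+)-\phi(z)\big)\qquad\text{for all }z.\tag{2}$$

## A Proof of Theorem 4.1

**Fact A.1.** Let $\pi$ be a probability vector, $g_\pi=\sum_j\pi_jg_j$ and $c\ge1$. If $\sum_j\pi_j\|g_j-v\|^2\le(1-1/c)\|v\|^2$, then

$$\sum_j\pi_j\|g_j\|^2\le c\|g_\pi\|^2\qquad\text{and}\qquad\langle g_\pi,v\rangle\ge\frac{\|v\|^2}{2c}.$$

*Proof.* Expanding the hypothesis and then using Young's inequality gives

$$\sum_j\pi_j\|g_j\|^2+\frac{\|v\|^2}c\le2\langle g_\pi,v\rangle\le c\|g_\pi\|^2+\frac{\|v\|^2}c.$$

Both claims follow. ∎

Put $\lambda_m=m/(m-\theta)\ge\lambda$ and $f_\pi=\sum_j\pi_jf_j$. The first lemma says that every group of mass above $\theta$ represents the whole population.

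**Lemma A.2.** If $\pi$ is a probability vector with $\pi_j\le q_j/m$ for all $j$, then everywhere

$$\sum_j\pi_j\|\nabla f_j\|^2\le\lambda_m\|\nabla f_\pi\|^2\qquad\text{and}\qquad f_\pi\ge\frac\lambda{2\lambda_m}f.$$

*Proof.* Fix $w$, and let $g_j=\nabla f_j(w)$ and $v=\lambda\nabla f(w)$. By (1),

$$\sum_jq_j\|g_j-v\|^2\le(\lambda^2-\lambda)\|\nabla f(w)\|^2=\theta\|v\|^2.$$

Hence $\sum_j\pi_j\|g_j-v\|^2\le(\theta/m)\|v\|^2$, and Fact A.1 applies with $c=\lambda_m$. It gives the first claim, and also $\langle\nabla f_\pi,\nabla f\rangle\ge\frac\lambda{2\lambda_m}\|\nabla f\|^2$.

Thus $f_\pi-\frac\lambda{2\lambda_m}f$ is nonincreasing along the flow $\dot w=-\nabla f(w)$. Since $f$ is convex, this flow converges to a point of $\mathcal W^*$, where both functions vanish. The second claim follows. ∎

The next lemma passes from many points to one.

**Lemma A.3.** For such a $\pi$, all points $x_1,\dots,x_p,y$ and all $s>0$,

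$$\sum_j\pi_j\Big(f_j(x_j)+\frac{\|x_j-y\|^2}{2s}\Big)\ge\frac{M_s(y)}{2\lambda_m},\qquad M_s(y)\triangleq\min_z\Big(\lambda f(z)+\frac{\|z-y\|^2}s\Big).$$

*Proof.* Let $z$ minimize $f_\pi(z)+\|z-y\|^2/(2\lambda_ms)$, so that $y-z=\lambda_ms\nabla f_\pi(z)$. Convexity and Young's inequality give

$$f_j(x_j)+\frac{\|x_j-y\|^2}{2s}\ge f_j(z)+\langle\nabla f_j(z),y-z\rangle-\frac s2\|\nabla f_j(z)\|^2.$$

Average over $\pi$ and apply the first part of Lemma A.2 at $z$. The right side is then at least

$$f_\pi(z)+\frac{\lambda_ms}2\|\nabla f_\pi(z)\|^2=f_\pi(z)+\frac{\|z-y\|^2}{2\lambda_ms}.$$

The second part of Lemma A.2 finishes the proof. ∎

We now prove the theorem. Write $\tau=\tau(m)$. If it is zero, use any $\tau>0$ and let $\tau\downarrow0$ at the end. Choose $\Pi\in\mathcal K_m$ with $\mathcal E_\Pi\le\tau\mathcal E_W$. Since $W^2\preceq W$,

$$\|W\mathbf x\|_q^2\le\|\mathbf x\|_q^2-\mathcal E_\Pi(\mathbf x)/\tau.\tag{3}$$

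Apply Lemma A.3 with $\pi$ the $i$th row of $\Pi$, $y=x_i$ and $s=2\gamma\tau$. Average over $i$ with weights $q_i$ and use $\sum_iq_i\Pi_{ij}=q_j$. For every configuration $\mathbf x$ we obtain

$$2\gamma F(\mathbf x)+\mathcal E_\Pi(\mathbf x)/\tau\ge\frac\gamma{\lambda_m}\sum_iq_iM_s(x_i).\tag{4}$$

Sum (2) with $z=0$ over the local steps. Local function values decrease, so $\|\mathbf x^r\|_q^2\le\|\mathbf w^r\|_q^2-2\gamma F(\mathbf x^r)$. Together with (3), this yields

$$\|\mathbf w^{r+1}\|_q^2\le\|\mathbf w^r\|_q^2-\big(2\gamma F(\mathbf x^r)+\mathcal E_\Pi(\mathbf x^r)/\tau\big).\tag{5}$$

**Part (a).** Quadratic growth gives $M_s(y)\ge\|y\|^2/(s+\frac2{\lambda\mu})$. So (4) implies

$$2\gamma F(\mathbf x)+\mathcal E_\Pi(\mathbf x)/\tau\ge\|\mathbf x\|_q^2/N.\tag{6}$$

Since $\|\mathbf x^r\|_q\ge\|\mathbf w^{r+1}\|_q$, inequality (5) gives $(1+1/N)D_{r+1}\le D_r$.

**Part (b).** For all $y$ and $z$, the Lipschitz bound on $\sqrt f$ and Cauchy–Schwarz give

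$$f(y)\le\Big(\frac1\lambda+\frac{Ls}2\Big)\Big(\lambda f(z)+\frac{\|z-y\|^2}s\Big).$$

Hence $M_s\ge f/(1/\lambda+\gamma L\tau)$. Insert this in (4) and telescope (5). This proves the stated bound with $\mathbf x^{r-1}$ in place of $\mathbf w^r$. Jensen's inequality gives $\sum_jq_jf(w_j^r)\le\sum_jq_jf(x_j^{r-1})$, which completes the proof. ∎

### A.1 Proof of Corollary 4.2

Write $\omega=\cos\phi$ with $\phi\in[0,\pi/2]$, and let $n=2b+1$. Then

$$P(\omega)=\frac1n\sum_{|l|\le b}\cos(l\phi)=\frac{\sin(n\phi/2)}{n\sin(\phi/2)}.$$

If $n\phi\ge2\pi$, then $|P(\omega)|\le\pi/(n\phi)\le1/2$. Otherwise $P(\omega)\ge0$, and $1-\cos(l\phi)\ge2l^2\phi^2/\pi^2$ gives $1-P(\omega)\ge b^2(1-\omega)/8$. In both cases,

$$1-P(\omega)^2\ge\tfrac18\min\{1,b^2(1-\omega)\}.$$

Split $\mathbf x=\mathbf x'+\mathbf x''$, where $\mathbf x'$ is the projection on the eigenspaces of $W$ with $b^2(1-\omega)\le1$. We have $I-\Pi\preceq b^2(I-W)$ and $I-\Pi\preceq2I$. The triangle inequality for $\sqrt{\mathcal E_\Pi}$ and Cauchy–Schwarz give

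$$\mathcal E_\Pi(\mathbf x)\le3\big(b^2\mathcal E_W(\mathbf x')+\|\mathbf x''\|_q^2\big)\le24\big(\|\mathbf x\|_q^2-\|P(W)\mathbf x\|_q^2\big).$$

This is (3) with $\tau=24$, and part (a) follows unchanged. The final Jensen step of part (b) needs nonnegative entries, so with $P(W)$ that part is to be read for the models $\mathbf x^{r-1}$ held just before gossip. ∎

## B Proof of Theorem 4.3

Let $J$ replace every entry of a configuration by the $q$-mean. At a given iteration, let $\mathbf g$ and $\boldsymbol\xi$ be the exact local gradients and their errors. Define an auxiliary configuration $\mathbf u$ that starts at zero, receives the update $-\eta(I-J)\boldsymbol\xi$ at every local step, and is gossiped together with $\mathbf w$. Then $\mathbf y=\mathbf w-\mathbf u$ receives the local update $-\eta\mathbf g-\eta J\boldsymbol\xi$ and is gossiped likewise.

For a self-adjoint matrix $M$,

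$$\mathbb E\|M\boldsymbol\xi\|_q^2\le\sigma^2\sum_{i,j}q_iM_{ij}^2\le\sigma^2q_{\max}\operatorname{tr}M^2.$$

At any time, $\mathbf u$ is a sum of uncorrelated terms $-\eta(W^n-J)\boldsymbol\xi$, and each $n\ge0$ occurs at most $E$ times. Therefore $\mathbb E\|\mathbf u\|_q^2\le U\triangleq\eta\gamma\sigma^2H$.

Smoothness and convexity give $\langle\mathbf g,\mathbf w\rangle_q\ge F(\mathbf w)+\|\mathbf g\|_q^2/(2L)$. Also $\langle\mathbf g,\mathbf u\rangle_q\le\|\mathbf g\|_q^2/(4L)+L\|\mathbf u\|_q^2$. Since $\eta\le1/(2L)$, one local step increases $\mathbb E\|\mathbf y\|_q^2$ by at most

$$-2\eta\,\mathbb EF(\mathbf w)+2\eta LU+\eta^2\sigma^2q_{\max}.$$

Let hats denote values just before the gossip step of the current round. Each local step increases $\mathbb EF$ by at most $L\eta^2\sigma^2/2$, and $H\ge1/2$. So $\mathbb EF(\hat{\mathbf w})\le\mathbb EF(\mathbf w)+LU$ for every iterate $\mathbf w$ of the round. Moreover, $F(\hat{\mathbf y})\le2F(\hat{\mathbf w})+L\|\hat{\mathbf u}\|_q^2$. Summing over the round gives

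$$\mathbb E\|\hat{\mathbf y}\|_q^2\le\mathbb E\|\mathbf y^r\|_q^2-\gamma\,\mathbb EF(\hat{\mathbf y})+\Delta,\qquad\Delta\triangleq5\gamma LU+\eta\gamma\sigma^2q_{\max}.$$

Applying (3) and (6) to $\hat{\mathbf y}$, we get $(1+\frac1{2N})\mathbb E\|\mathbf y^{r+1}\|_q^2\le\mathbb E\|\mathbf y^r\|_q^2+\Delta$. Hence

$$\mathbb ED_R\le2\mathbb E\|\mathbf y^R\|_q^2+2U\le2\Big(1+\frac1{2N}\Big)^{-R}D_0+4N\Delta+2U.$$

Finally, $N\gamma L\ge2$ gives $2U\le N\gamma LU$, and the theorem follows. ∎

## C Proof of Theorem 4.4

We first use duality to find a configuration that varies slowly along the network but has no tight clusters of mass $m$. We then turn its separated points into nearly orthogonal directions. Finally, we make each objective almost flat in its own direction.

**Lemma C.1.** Let $0<t<\tau(m)$. There are points $y_j\in\mathbb R^p$ whose radii

$$r_j=\min\big\{r\ge0:\ q(\{i:\|y_i-y_j\|\le r\})\ge m\big\}$$

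satisfy $t\,\mathcal E_W(\mathbf y)<4\sum_jq_jr_j^2$.

*Proof.* The self-adjoint operators $t(I-W)-(I-\Pi)$, $\Pi\in\mathcal K_m$, form a compact convex set that misses the positive semidefinite cone. By strict separation, some $X\succeq0$ has negative trace against all of them. Write $X=\sum_{k=1}^p\mathbf v^k\langle\mathbf v^k,\cdot\rangle_q$ and put $y_j=(v_j^1,\dots,v_j^p)$. Then

$$t\,\mathcal E_W(\mathbf y)<\mathcal E_\Pi(\mathbf y)\qquad\text{for all }\Pi\in\mathcal K_m.$$

Scan the devices in nondecreasing order of $r_j$. Declare $j$ a *center* if no earlier center lies within distance $2r_j$ of $y_j$. Then assign each device $j$ to a nearest center $c(j)$, so that $\|y_j-y_{c(j)}\|\le2r_j$.

Distinct centers $c,c'$ are more than $2\max\{r_c,r_{c'}\}$ apart. So every device within distance $r_c$ of $y_c$ is assigned to $c$, and each group has mass at least $m$. The matrix $\Pi$ that takes $q$-averages within groups therefore lies in $\mathcal K_m$. Its Dirichlet form is the within-group variance, which gives

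$$\mathcal E_\Pi(\mathbf y)\le\sum_jq_j\|y_j-y_{c(j)}\|^2\le4\sum_jq_jr_j^2.\qquad∎$$

**Lemma C.2.** Let $0<t<\tau(m)$ and $0<\delta\le1/2$. There is a nonzero configuration $x_j=r_j\psi_j$ of nonnegative functions in $L^2(\mathbb Z\times\mathbb R^p)$, where $\|\psi_j\|=1$ if $r_j>0$ and $\psi_j=0$ if $r_j=0$, such that

$$\mathcal E_W(\mathbf x)\le\frac{200\ln(1/\delta)}t\|\mathbf x\|_q^2,\tag{7}$$

$$\Big\|\sum_jq_jc_j\psi_j\Big\|^2\le m\sum_jq_jc_j^2+\delta\Big(\sum_jq_jc_j\Big)^2\qquad\text{for all }c_j\ge0.\tag{8}$$

*Proof.* Take $y_j$ and $r_j$ from Lemma C.1. Put $a=\ln(1/\delta)$ and $d_{ij}=\|y_i-y_j\|$. The definition of the radii gives $|r_i-r_j|\le d_{ij}$.

For $k\in\mathbb Z$ let $b_k=4a/4^k$. Let $G_{jk}\in L^2(\mathbb R^p)$ be the function $z\mapsto e^{-2b_k\|z-y_j\|^2}$, normalized to unit norm. Then $\langle G_{ik},G_{jk}\rangle=e^{-b_kd_{ij}^2}$.

Let $h(s)=\cos(\pi s/2)$ for $|s|\le1$, and $h(s)=0$ otherwise. The curve $s\mapsto(h(s-k))_{k\in\mathbb Z}$ lies on the unit sphere and has speed $\pi/2$. For $r_j>0$, set

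$$h_{jk}=h(\log_2r_j-k),\qquad\psi_j=(h_{jk}G_{jk})_{k\in\mathbb Z}.$$

This is a unit vector. Note that $h_{jk}\ne0$ forces $r_j/2<2^k<2r_j$.

*Proof of (8).* If $h_{jk}\neq0$, then $b_k>a/r_j^2$. So $0\le\langle\psi_i,\psi_j\rangle\le e^{-ad_{ij}^2/r_j^2}$. Thus $\langle\psi_i,\psi_j\rangle>\delta$ requires $d_{ij}<r_j$, and for each $j$ the set of such $i$ has mass less than $m$. Expand the square in (8). On these pairs, use $c_ic_j\langle\psi_i,\psi_j\rangle\le(c_i^2+c_j^2)/2$ and symmetry. On all other pairs, bound the inner product by $\delta$.

*Proof of (7).* If $r_ir_j=0$, then $\|x_i-x_j\|=|r_i-r_j|\le d_{ij}$. Otherwise,

$$\|x_i-x_j\|^2=(r_i-r_j)^2+r_ir_j\sum_k(h_{ik}-h_{jk})^2+2r_ir_j\sum_kh_{ik}h_{jk}\big(1-e^{-b_kd_{ij}^2}\big).$$

The first term is at most $d_{ij}^2$. The second is at most $(\frac\pi{2\ln2})^2d_{ij}^2$, by the speed bound and the inequality $r_ir_j\ln^2(r_i/r_j)\le(r_i-r_j)^2$. In the third, every contributing $k$ has $b_k<16a/(r_ir_j)$, so this term is at most $32a\,d_{ij}^2$.

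Since $a\ge\ln2$, the total is at most $50a\,d_{ij}^2$. Hence $\mathcal E_W(\mathbf x)\le50a\,\mathcal E_W(\mathbf y)$, and Lemma C.1 gives (7). ∎

**Lemma C.3.** For any instance satisfying Assumptions 2 and 3 with $\mathcal W^*=\{0\}$, and any configuration $\mathbf x\ne0$,

$$R^*\ge\frac{\|\mathbf x\|_q^2}{4\,(2\gamma F(\mathbf x)+\mathcal E_W(\mathbf x))}.$$

*Proof.* Start NFGD at $\mathbf x$. By (2) with $z=x_j$, the local steps of a round increase the squared distance to $\mathbf x$ by at most $2\gamma F(\mathbf x)$. Gossip is a unit gradient step, in the $q$-metric, on the convex $1$-smooth function $\frac12\mathcal E_W$. By (2) again, it adds at most $\mathcal E_W(\mathbf x)$. Thus

$$\|\mathbf w^R-\mathbf x\|_q^2\le R\,\big(2\gamma F(\mathbf x)+\mathcal E_W(\mathbf x)\big).$$

As long as the right side is at most $\|\mathbf x\|_q^2/4$, we have $D_R\ge D_0/4$. ∎

**Part (a).** Fix $0<t<\tau(m)$ and put

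$$\rho^2=\frac1{2+\gamma\mu t},\qquad\delta=\Big(1-\frac m\theta\Big)\rho^2.$$

Take $x_j=r_j\psi_j$ from Lemma C.2 and work in the span of the $\psi_j$, a Euclidean space of dimension at most $p$. Let $\phi_j$ be the convex conjugate of

$$\phi_j^*(g)=\tfrac14\|g\|^2+\tfrac14\max\big\{\|g\|^2,\ \rho^{-2}\langle g,\psi_j\rangle_+^2\big\}.$$

Since $\phi_j^*$ is $\frac12$-strongly convex, $\phi_j$ is convex and $2$-smooth. From $\phi_j^*(0)=0$ and the two branches of the maximum, we get

$$0\le\phi_j(w)\le\tfrac12\|w\|^2,\qquad\phi_j(x_j)\le\sup_{\alpha\ge0}\Big(r_j\alpha-\frac{\alpha^2}{4\rho^2}\Big)=\rho^2r_j^2.\tag{9}$$

*Step 1: one device.* Fix a unit vector $w$. Let $c_j=\langle w,\psi_j\rangle$ if this number exceeds $\rho$, and $c_j=0$ otherwise. We claim that $\|\nabla\phi_j(w)-w\|\le c_j$.

If $c_j=0$, the first branch is active at $g=w$. Then $w\in\partial\phi_j^*(w)$, so $\nabla\phi_j(w)=w$.

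Otherwise, put $g=\nabla\phi_j(w)$ and $\alpha=\langle g,\psi_j\rangle$. The inclusion $w\in\partial\phi_j^*(g)$ reads

$$w-g=\tfrac s2\,(\rho^{-2}\alpha\psi_j-g)$$

for some $s\in[0,1]$, where $s=0$ unless $\alpha\ge\rho\|g\|$. The case $s=0$ is trivial. If $s>0$, then

$$\|w-g\|^2=\frac{s^2}4\Big(\frac{\alpha^2}{\rho^4}-\frac{2\alpha^2}{\rho^2}+\|g\|^2\Big)\le\Big(\frac{s\alpha}{2\rho^2}\Big)^2,\qquad c_j=\Big(1-\frac s2\Big)\alpha+\frac{s\alpha}{2\rho^2}.$$

This proves the claim.

*Step 2: diversity.* Let $A=\sum_jq_jc_j^2=\langle w,\sum_jq_jc_j\psi_j\rangle$. Since $\sum_jq_jc_j\le A/\rho$, inequality (8) gives $A^2\le mA+\delta A^2/\rho^2$. By the choice of $\delta$, this means $A\le\theta$. By homogeneity,

$$\sum_jq_j\|\nabla\phi_j(w)-w\|^2\le\theta\|w\|^2\qquad\text{for all }w.$$

Fact A.1 with $c=\lambda\le2$ now shows that the $\phi_j$ satisfy (1) and that $\|\sum_jq_j\nabla\phi_j(w)\|\ge\|w\|/4$. By (9), their average is PL with constant $1/16$, and its only minimizer is $0$.

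*Step 3: slow convergence.* Since $\kappa\ge32$, the functions $f_j=16\mu\phi_j$ satisfy Assumptions 2 and 3. By (7) and (9),

$$\frac{2\gamma F(\mathbf x)+\mathcal E_W(\mathbf x)}{\|\mathbf x\|_q^2}\le32\gamma\mu\rho^2+\frac{200\ln(1/\delta)}t\le\frac{250\ln(1/\delta)}t.$$

Apply Lemma C.3 and let $t\uparrow\tau(m)$. ∎

**Part (b).** Let $S$ be the support of a minimizer in the definition of $\nu(\theta)$. Put $f_j=0$ on $S$ and $f_j(w)=\mu w^2$ elsewhere. The diversity is $1/(1-q(S))\le\lambda$, and $f$ is $\mu$-strongly convex.

Let $W_S$ be $W$ with all entries outside $S\times S$ set to zero. Its top eigenvalue is $1-\nu(\theta)$, which is positive because $W$ has a positive diagonal. By Perron–Frobenius it has an eigenvector $\mathbf u\ge0$ with $\|\mathbf u\|_q=1$.

Start from $\mathbf w^0=\mathbf 1$. Local steps fix the entries in $S$ and keep the others nonnegative, so $\mathbf w^R\ge W_S^R\mathbf 1$ entrywise. Hence

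$$\|\mathbf w^R\|_q\ge\langle\mathbf u,W_S^R\mathbf 1\rangle_q=(1-\nu(\theta))^R\sum_jq_ju_j\ge(1-\nu(\theta))^R\sqrt{q_{\min}}.$$

If $R^*<\infty$, then $D_{nR^*}\le8^{-n}D_0$ for all $n$. Letting $n\to\infty$ gives $(1-\nu(\theta))^{2R^*}\le1/8$, and Bernoulli's inequality gives $R^*\ge1/(3\nu(\theta))$. ∎

**Part (c).** By transitivity, the rows of the orthogonal projector onto the $\zeta$-eigenspace have equal norms. Normalizing them gives unit vectors $v_j$ with $W\mathbf v=\zeta\mathbf v$ and $\sum_jv_j=0$. Put

$$x_j=\big(\sqrt\theta,\ v_j/\sqrt\lambda\big),\qquad f_j(w)=\frac{\lambda\mu}2\big(\|w\|^2-\langle x_j,w\rangle^2\big).$$

The $x_j$ are unit vectors. Because $1/\lambda\le\theta$, we have $\sum_jq_j\langle x_j,w\rangle^2\le\theta\|w\|^2$. So $f$ is $\mu$-strongly convex, each $f_j$ is convex and $L$-smooth, and Fact A.1 with $v=\lambda\mu w$ gives (1). Finally, $F(\mathbf x)=0$ and $\mathcal E_W(\mathbf x)=(1-\zeta)/\lambda$. Apply Lemma C.3. ∎

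## D Proof of Theorem 4.7

The solution set will be curved. A small amount of heterogeneity spreads the devices along it, and every gossip step then pulls them off it.

**The instance.** Fix $\chi\in C_c^\infty(\mathbb R^2)$ with $\|\nabla\chi\|\le1/2$ and $\chi(u,v)=cu^2$ near the origin, for some $c>0$. Fix a smooth function $B$ that is positive on $(1,3)$ and zero elsewhere. Let $W\boldsymbol\varphi=\zeta\boldsymbol\varphi$ with $\|\boldsymbol\varphi\|_q=1$, so that $\sum_jq_j\varphi_j=0$. Define

$$f(u,v,z)=\tfrac12\big(v-\chi(u,v)\big)^2+\tfrac12z^2,\qquad f_j=f-\alpha\varphi_jB(z)\sin u.$$

The average of the $f_j$ is $f$. We have $f^*=0$ and $\|\nabla f\|^2\ge f/2$, which is PL with $\mu=1/4$. The perturbation is supported where $\|\nabla f\|\ge z\ge1$. So for small $\alpha>0$, condition (1) holds and every $f_j$ is $L_0$-smooth for an absolute constant $L_0\ge2$.

Start all devices at $(0,0,z_0)$ with $1<z_0<1/(1-\eta)$. After one step, device $j$ is at $(\varepsilon\varphi_j,0,(1-\eta)z_0)$. Here $\varepsilon=\eta\alpha B(z_0)>0$ can be made arbitrarily small by the choice of $z_0$. From then on $z<1$, so all devices follow $\nabla f$.

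If $(1-\eta)^E\ge\zeta^2$, the $z$-coordinate alone proves the theorem. Assume therefore that $(1-\eta)^E<\zeta^2$.

**Dynamics near the origin.** Put $e=v-cu^2$. A local step gives

$$u^+=u(1+2c\eta e),\qquad e^+=e\big(1-\eta-4c^2\eta u^2(1+c\eta e)\big).$$

So $|e^+|\le(1-\eta)|e|$ in a small neighborhood of the origin. With squares taken entrywise, gossip gives

$$\mathbf u^+=W\mathbf u,\qquad\mathbf e^+=W\mathbf e+c\big(W(\mathbf u^2)-(W\mathbf u)^2\big).\tag{10}$$

Let $V_R=\|\mathbf u-J\mathbf u\|_q$ and $\rho_R=\max_j|e_j|$ after $R$ rounds, with $J$ as in Appendix B. Below, $C$ and the implied constants do not depend on $\varepsilon$ or $R$.

After the first round, $\mathbf u=\varepsilon\zeta\boldsymbol\varphi+O(\varepsilon^2)$ and $\rho_1=O(\varepsilon^2)$. While the iterates stay in the neighborhood, the local steps following round $R$ move $\mathbf u$ by $O(\rho_R)$. The last term in (10) is a local variance. Hence, for $R\ge1$,

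$$V_{R+1}\le\zeta V_R+C\rho_R,\qquad\rho_{R+1}\le\zeta^2\rho_R+C(V_R+\rho_R)^2.$$

Fix $\beta\in(\zeta,\sqrt\zeta)$. Choose $A\ge4C/(\beta^2-\zeta^2)$ so large that $\rho_1\le A\varepsilon^2\beta^2$. Then choose $\varepsilon$ so small that $V_1\le\varepsilon\beta$, $A\varepsilon\le1$ and $CA\varepsilon\le\beta-\zeta$. Induction gives

$$V_R\le\varepsilon\beta^R,\qquad\rho_R\le A\varepsilon^2\beta^{2R}.$$

These bounds make the total movement in the later local steps $O(\varepsilon^2)$, and gossip only takes convex combinations. So for small $\varepsilon$ the iterates never leave the neighborhood.

**Lower bound.** Gossip multiplies $\langle\boldsymbol\varphi,\mathbf u\rangle_q$ by exactly $\zeta$. Since $\beta^2<\zeta$, we have $\sum_R\zeta^{-R}\rho_R=O(\varepsilon^2)$. Hence, just before the $(R+1)$st gossip step,

$$\langle\boldsymbol\varphi,\mathbf u\rangle_q=\zeta^R\big(\varepsilon+O(\varepsilon^2)\big)\ge\varepsilon\zeta^R/2.$$

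Taking the $q$-mean of the second identity in (10) gives

$$\rho_{R+1}+\rho_R\ge c\big(\|\mathbf u\|_q^2-\|W\mathbf u\|_q^2\big)\ge\tfrac c4(1-\zeta^2)\,\varepsilon^2\zeta^{2R}.$$

Since $\sum_jq_jf(w_j^R)\ge q_{\min}\rho_R^2/2$, the theorem follows. ∎

## E Proof of Proposition 3.1

**(a)** The sets $\mathcal K_m$ shrink as $m$ grows, and $\mathcal K_1=\{J\}$.

**(c)** Let $\mathbf u$ be supported on a set of mass at most $m/2$, and let $\Pi\in\mathcal K_m$. Cauchy–Schwarz gives

$$\langle\mathbf u,\Pi\mathbf u\rangle_q\le\frac1m\Big(\sum_jq_j|u_j|\Big)^2\le\tfrac12\|\mathbf u\|_q^2.$$

So $\mathcal E_\Pi(\mathbf u)\ge\frac12\|\mathbf u\|_q^2$, which proves the first inequality.

For the second, fix $0<t<\tau(m)$, apply Lemma C.2 with $\delta=m$, and put $\varepsilon=200\ln(1/m)/t$. By (7) and (8),

$$\frac{\|\sum_jq_jx_j\|^2}{2m}+\frac{\mathcal E_W(\mathbf x)}\varepsilon\le2\|\mathbf x\|_q^2.$$

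Both sides are integrals over $\mathbb Z\times\mathbb R^p$. So the same inequality holds for the values $\mathbf u\ge0$ of $\mathbf x$ at some point where $\mathbf u\ne0$. With $\bar u=\sum_jq_ju_j$, we get $\bar u^2\le4m\|\mathbf u\|_q^2$ and $\mathcal E_W(\mathbf u)\le2\varepsilon\|\mathbf u\|_q^2$.

Let $\mathbf u'=(\mathbf u-s)_+$ with $s=\|\mathbf u\|_q^2/(4\bar u)$. Its support has mass at most $\bar u/s\le16m$. Moreover, $\|\mathbf u'\|_q^2\ge\|\mathbf u\|_q^2-2s\bar u=\frac12\|\mathbf u\|_q^2$ and $\mathcal E_W(\mathbf u')\le\mathcal E_W(\mathbf u)$. Thus $\nu(16m)\le4\varepsilon$. Let $t\uparrow\tau(m)$.

**(b)** Let $b=\lceil(mp)^{1/k}\rceil\le n$. Let $\Pi$ jump by $\pm v$, with a fair sign and $v$ uniform on $\{0,\dots,b-1\}^k$. Then $\Pi\in\mathcal K_m$. Write $\partial_a$ for the discrete derivative in direction $a$. The triangle inequality and Cauchy–Schwarz give

$$\mathcal E_\Pi(\mathbf u)\le\tfrac12kb^2\sum_a\|\partial_a\mathbf u\|_q^2=2k^2b^2\,\mathcal E_W(\mathbf u).$$

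So $\tau(m)=O((mp)^{2/k})$. Conversely, on a box of side $l=\lfloor(mp/2)^{1/k}\rfloor$, the function $\prod_a\sin\frac{\pi j_a}{l+1}$ has Rayleigh quotient $\frac12(1-\cos\frac\pi{l+1})$. So $\nu(m/2)=O((mp)^{-2/k})$. The first inequality of (c) completes both estimates.

**(d)** The spectral gap is $1/n$, so $\tau(m)\le n$. Let $y_j\in\{\pm1\}^n$ be the label of vertex $j$. Then $\|\mathbf y\|_q^2=n$ and $\mathcal E_W(\mathbf y)=1$. For $\Pi\in\mathcal K_m$, Jensen's inequality gives

$$\exp\Big(\tfrac12\sum_j\Pi_{ij}\langle y_i,y_j\rangle\Big)\le\frac{\cosh(1/2)^n}m\le e^{n/4}.$$

Hence $\mathcal E_\Pi(\mathbf y)\ge n/2$ and $\tau(m)\ge n/2$.

The logarithmic Sobolev inequality for the hypercube [22] states that $\operatorname{Ent}_q(\mathbf u^2)\le2n\,\mathcal E_W(\mathbf u)$. If $\mathbf u$ is supported on a set of mass at most $m$, Jensen's inequality gives $\operatorname{Ent}_q(\mathbf u^2)\ge\ln(1/m)\|\mathbf u\|_q^2$. Thus $\nu(m)\ge\ln(1/m)/(2n)$. ∎
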